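# A cube-root barrier for tail index estimation from cycle submaxima

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regeneration-based estimators of the tail index of a Markov chain keep one value per cycle, its maximum. We determine the cost of this reduction for the waiting times of a single-server queue under Cramér's condition. Let $a$ be the decay rate of the waiting time. Consider the increment laws that are uniformly nondegenerate and have a bounded exponential moment of order $(1+\rho)a$. When $\rho\ge1$, the minimax rate for estimating $a$ from a path of length $n$ is $n^{-1/2}$, whereas from the list of all its cycle submaxima it is $n^{-1/3}$. When $\rho<1$, the two rates are $n^{-\rho/(\rho+1)}$ and $n^{-\rho/(2\rho+1)}$. The rates for submaxima are attained by a new estimator, which uses $\rho$ but needs no non-lattice or regular variation assumption. Under a density condition and a left exponential moment of order $ba$, the minimax exponent for submaxima becomes $r/(2r+1)$ with $r=\min(\rho,1+b)$, so the loss remains polynomial.

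**Keywords and phrases:** regenerative Markov chain, cycle submaximum, Hill estimator, GI/G/1 queue, adjustment coefficient, minimax lower bound.

**AMS Mathematics Subject Classification:** 60G70, 60K25, 62C20, 62G32.

## 1 Introduction

Building on Rootzén [17], Bertail, Clémençon and Tressou [3] proposed to study the extremes of a regenerative Markov chain by applying i.i.d. procedures to the maxima of its cycles. They proved consistency and asymptotic normality of the resulting Hill estimator, recommended a bias correction, and later added bootstrap confidence intervals [4]. In their queueing experiment (§5.1 of [3]), the method does well although it retains a single observation per cycle. We ask how accurate *any* estimator built on these observations can be, and how this compares with what the whole path allows.

We answer for the chain used in that experiment, the waiting times $W_i$ of a single-server queue, in the light-tailed case. The decay rate $a$ of the stationary law is then the Cramér–Lundberg exponent. For non-lattice increments, it is also the tail index of $e^{W_i}$ and of its cycle submaxima [11, 1].

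Estimating $a$ from cycle maxima has its own history in risk theory [6, 18]. Estimators based on the overall maximum, with logarithmic rates, are studied in [22], and estimators based on the increments in [9, 16, 8]. The closest optimality results are the lower bounds of Hall and Welsh [10] and their refinements [7, 5]. These concern i.i.d. samples whose tail may be perturbed freely within a postulated second-order envelope. They do not apply here, because a perturbed law must itself be the submaximum law of a queue, and changing the increments generally alters that law at every level. We know of no earlier lower bound that separates the submaxima of a queue from its path.

Our results are summarized below. The increments have exponential moments of order $(1+\rho)a$ on the right and $ba$ on the left, and $r_*=\min(\rho,1+b)$. The precise classes are defined in §2.2.

| Class | Minimax rate, submaxima | Minimax rate, path |
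|---|---|---|
| $\rho<1$ | $n^{-\rho/(2\rho+1)}$ | $n^{-\rho/(\rho+1)}$ |
| $\rho\ge1$, $b=0$ | $n^{-1/3}$ | $n^{-1/2}$ |
| $\rho>1$, $b>0$, density condition | $n^{-r_*/(2r_*+1)+o(1)}$ | $n^{-1/2}$ |

The exponent $1/3$ is caused by the *left* tail of the increments. An interarrival time larger than $v$ typically empties a queue whose workload is below $v$. Its exact value affects $a$, but it affects a submaximum only if the cycle climbs to a high level twice. The path reveals it after a single climb.

Section 2 fixes the model, and Section 3 describes the law of a submaximum. The minimax results are stated in Section 4, and the least favourable queues are constructed in Section 5. Proofs are collected in Section 6.

## 2 On the regenerative structure of waiting times

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. with law $\Lambda$, put $\varphi(z)=\mathbb E e^{z\xi}$, and consider the chain
$$W_0=0,\qquad W_{i+1}=(W_i+\xi_{i+1})_+ .$$
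We call $\Lambda$ a *GI/G/1 law* if it is the law of a difference of two independent nonnegative variables. For a law $F$ we write $\bar F(u)=F((u,\infty))$, and $\|\cdot\|$ is the total variation norm. Functions on $[0,\infty)$ are extended by zero in convolutions.

### 2.1 Cycles and ladder variables

Put $S_j=\xi_1+\dots+\xi_j$ and
$$\tau=\inf\{j\ge1:S_j\le0\},\qquad \sigma_u=\inf\{j\geq 1:S_j>u\},\qquad \zeta=\max_{0\le j<\tau}S_j .$$
The returns of $W$ to the atom $\{0\}$ cut the path into i.i.d. cycles. Their submaxima and lengths $(\zeta_j,\tau_j)$ are distributed as $(\zeta,\tau)$. Let $G$ be the law of $\zeta$, let $\alpha=\mathbb E\tau$, and let $l_n$ be the number of cycles completed by time $n$. The data retained by the regenerative method are
$$\mathcal Z_n=(\zeta_1,\dots,\zeta_{l_n}).$$
An estimator based on $\mathcal Z_n$ may use both $n$ and $l_n$.

Let $M=\sup_{j\ge0}S_j$ and $\psi(u)=\mathbb P(M>u)$ for $u\in\mathbb R$. Let $F_+$ be the defective law of $S_{\sigma_0}$, and $F_-$ the law of $-S_\tau$. Suppose that $\varphi(a)=1$ with $a>0$ and that $\xi$ is not identically zero. Under the tilted measure $\tilde{\mathbb P}$, the increments have law $e^{ax}\Lambda(dx)$. We use the following classical facts ([2], Chapters VIII, X and XIII):
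$$\psi(u)\le e^{-au},\qquad \int e^{ax}F_+(dx)=1,\qquad \psi(u)=\int\psi(u-x)F_+(dx)\quad(u\ge0),\tag{1}$$
$$\alpha=\frac1{\mathbb P(M=0)},\qquad \tilde{\mathbb P}(\tau=\infty)=\frac1{\tilde{\mathbb E}\sigma_0},\qquad \sum_{j\ge0}\mathbb P(j<\tau,\,S_j>u)=\alpha\psi(u).\tag{2}$$

### 2.2 Classes of increment laws

**Moment assumptions.** For $\rho>0$ and $L>1$, let $\mathcal C(\rho,0,L)$ be the set of laws $\Lambda$ for which some $a\in[1/L,L]$ satisfies
$$\varphi(a)=1,\qquad \varphi(a/2)\le1-1/L,\qquad \varphi((1+\rho)a)\le L .$$
Lattice laws are allowed, and there is no moment condition on the left tail.

**Light left tails.** For $b>0$, let $\mathcal C(\rho,b,L)$ consist of the laws in $\mathcal C(\rho,0,L)$ that meet two further conditions. First, $\varphi(-ba)\le L$. Second, apart from a possible atom at $0$, $\Lambda$ has a density whose total variation on $\mathbb R$ is at most $L$.

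Positive constants $c,C$ may change from line to line. They depend only on $\rho,b,L$ and the order $r$ introduced below. We write $X_n=O_{\mathbb P}(\epsilon_n)$ *uniformly* over a class when
$$\lim_{K\to\infty}\limsup_n\sup_\Lambda\mathbb P(|X_n|>K\epsilon_n)=0 .$$

## 3 Preliminary results

**Lemma 1** *For $\Lambda\in\mathcal C(\rho,0,L)$, we have $\mathbb P(\tau>j)\le(1-1/L)^j$, $\alpha\le L$, $\tilde{\mathbb P}(\tau=\infty)\ge1/L$ and $\int e^{(1+\rho)ax}F_+(dx)\le L^2$. Moreover,*
$$c\,e^{-au}\le\bar G(u)\le e^{-au},\qquad u\ge0.\tag{3}$$

**Filtering the tail.** Put $H(u)=e^{au}\bar G(u)$ for $u\ge0$. Hill's method relies on $H$ settling to a constant. For lattice laws it does not, and for nearly lattice laws it may oscillate over an arbitrarily long range; see [12] for the same phenomenon in random affine maps. A suitable moving average of $H$, however, always converges exponentially fast.

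**Proposition 2** *Assume one of the following:*

*(i) $\Lambda\in\mathcal C(\rho,0,L)$ and $0<r\le\min(\rho,1)$;*

*(ii) $\Lambda\in\mathcal C(\rho,b,L)$ and $1<r<\min(\rho,1+b)$.*

*Then there is a real function $w$ on $[0,\infty)$ such that*
$$\sup|w|\le C,\quad\int|w(x)|e^{rax}dx\le C,\quad\int w\ge1,\quad |w*H(u)-1|\le Ce^{-rau}\ \ (u\ge0).$$

**Hazard rate of a submaximum.** For $u>0$, let $h(u)$ be the probability that the walk started at $u$ enters $(-\infty,0]$ before $(u,\infty)$. By (1) and (2),
$$0\le h(u)-1/\alpha\le e^{-au}.\tag{4}$$

**Lemma 3** *Let $\Lambda\in\mathcal C(\rho,0,L)$ be the law of $V+D$, where $V$ is exponential with rate $\mu$ and independent of $D$. Then $G$ has a density on $(0,\infty)$, with hazard rate*
$$\chi(u)=\mu h(u)\Big(1-\frac{\pi(u)}{\bar G(u)}\Big),\qquad \pi(u)=\mathbb P(\sigma_u<\tau,\ S_{\sigma_u-1}+D_{\sigma_u}>u).$$
*If instead $\xi$ is exponential with rate $\mu$ conditionally on $\xi>0$, then $\chi=\mu h$.*

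## 4 Minimax rates for the tail index

### 4.1 A lower bound for methods based on submaxima

**Theorem 4** *Let $\rho>0$, $b\ge0$ and $r_*=\min(\rho,1+b)$. There are $L_0$ and $c>0$, depending only on $(\rho,b)$, such that for all $L\ge L_0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat a}\ \sup_{\Lambda\in\mathcal C(\rho,b,L)}\mathbb P\Big(|\hat a(\mathcal Z_n)-a|\ge c\,n^{-r_*/(2r_*+1)}\Big)\ge\frac14 .$$
*The infimum is over all measurable functions of $\mathcal Z_n$. The bound also holds with the supremum restricted to GI/G/1 laws.*

**Remark 1** (On Hill's estimator and bias correction) Consider the laws in $\mathcal C(\rho,0,L)$ that are exponential on $(0,\infty)$, such as those of GI/M/1 queues. For these, $\alpha=\mu/a$ (see §5.1), so Lemma 3 and (4) give $\chi(u)=a+O(e^{-au})$. Thus $e^\zeta$ satisfies the second-order condition of [10], and Hill's estimator with $k\asymp n^{2/3}$ has rate $n^{-1/3}$. The queues of §5.1 belong to this subfamily. Hence no choice of $k$ and no bias correction based on $\mathcal Z_n$, including those in Remark 9 of [3], improves on $n^{-1/3}$ uniformly over it.

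### 4.2 An estimator that attains the bound

Fix $r>0$, and let $m$ be the largest power of $2$ not exceeding $l_n$. Let $G_m$ be the empirical law of $\zeta_1,\dots,\zeta_m$, and set
$$t=\frac{\log m}{2r+1},\qquad k=\lfloor me^{-t}\rfloor,\qquad H_g(u)=e^{gu}\bar G_m(u)\quad(u\ge0).$$
Let $U$ be the $(k+1)$-th largest of these $m$ submaxima. A candidate value $g>0$ is scored by how well $H_g$ can be flattened:
$$J(g)=\inf_w\Big\{\int|w(x)|e^{rgx}dx+\Big|\int w\Big|^{-1}+\sup_{0\le u\le U}e^{rgu}\,|w*H_g(u)-1|\Big\}.$$
The infimum is over compactly supported step functions on $[0,\infty)$. Define $\hat a_r$ as a point of $I=\{g>0:|g-t/U|<t^{-1/2}\}$ at which $J<\inf_IJ+1$. Since $J$ is upper semicontinuous, we may take the first such rational in a fixed enumeration. If $l_n<2$ or $U=0$, set $\hat a_r=1$.

**Theorem 5** *We have $\hat a_r-a=O_{\mathbb P}(n^{-r/(2r+1)})$*

*(i) uniformly over $\mathcal C(\rho,0,L)$, for $r=\min(\rho,1)$;*

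*(ii) uniformly over $\mathcal C(\rho,b,L)$, for every $r$ with $1<r<\min(\rho,1+b)$.*

Thus Theorem 4 is sharp up to a constant when $b=0$ or $\rho\le1$. In the other cases its exponent is sharp, and we do not determine possible subpolynomial factors.

**Remark 2** (On the data used) The estimator reads $\bar G_m$ only *below* $U$, the range that Hill's estimator discards. That range is where the filter is learned. The use of an annihilating filter is in the spirit of Prony's method for sums of exponentials.

### 4.3 Comparison with the whole path

**Theorem 6** *Let $r=\min(\rho,1)$. There is an estimator $\check a(W_1,\dots,W_n)$, depending on $r$ and $L$, such that $\check a-a=O_{\mathbb P}(n^{-r/(r+1)})$ uniformly over $\mathcal C(\rho,0,L)$. Conversely, for every $b\ge0$, the lower bound of Theorem 4 holds for functions of the whole path, with the rate replaced by $n^{-r/(r+1)}$.*

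When the increments are observed and $\varphi(2a)<\infty$, the rate $n^{-1/2}$ is classical [9, 16]. Our estimator adapts that approach to the censoring of the increments by reflection at $0$.

**Remark 3** (On scope) Theorem 4 does not cover procedures that also use the individual cycle lengths. None of our results concerns subexponential service times.

## 5 Least favourable queues

Throughout this section, $V$ is exponential with rate $\mu=3+\rho+b$, and $v$ is a large parameter.

### 5.1 Long interarrival times

Put $q=\mu^{-2}e^{-bv}$. Let $Y_0=1$, and let $Y_1$ take values in $\{0,2\}$ with $\mathbb Ee^{-\mu Y_1}=e^{-\mu}$. For $i=0,1$, let $\Lambda_i$ be the law of $V-T_i$, where $T_i$ is independent of $V$ and

- with probability $q$, $T_i=v+Y_i$ (a *long step*);
- otherwise, $T_i$ is exponential with rate $\lambda$.

We choose $\lambda\in[\mu-1,\mu]$ so that $a_0=1$, that is,
$$(1-q)\frac{\lambda}{\lambda+1}+qe^{-v-1}=\frac{\mu-1}{\mu}.$$
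Such a $\lambda$ exists by the intermediate value theorem.

The submaximum laws of these two queues are very close, but the number of cycles can tell them apart. Indeed, if a law is exponential with rate $\mu$ on $(0,\infty)$, then so is $F_+$, and (1)–(2) give $\alpha=\mu/a$. To remove this information, we change $\alpha$ without changing $G$ or $a$.

**Proposition 7** *Let $\Lambda$ be the law of $V-T$, with $T>0$ independent of $V$, and suppose $\varphi(a)=1$ for some $a>0$. Let $p=\mathbb P(\xi>0)$, and let $N$ be the restriction to $[0,\infty)$ of the law of $-\xi$. For $\varepsilon>0$, put $\mu^\sharp=(1+\varepsilon p)\mu$ and*
$$N^\sharp=\frac{\varepsilon(1-p)}{1+\varepsilon}\,\delta_0+(1+\varepsilon p)\sum_{j\ge1}\frac{\varepsilon^{j-1}}{(1+\varepsilon)^{j+1}}N^{*j}.\tag{5}$$
*Let $\Lambda^\sharp$ have density $p\mu^\sharp e^{-\mu^\sharp x}$ on $(0,\infty)$, and let it be the reflection of $N^\sharp$ on $(-\infty,0]$. Then $\Lambda^\sharp$ is a GI/G/1 law with the same $G$ and the same $a$ as $\Lambda$. Its mean cycle length is $(1+\varepsilon p)\alpha$.*

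We will see that $a_1>1$. The **first pair** is $(\Lambda_0,\Lambda_1^\sharp)$ with $\varepsilon=(a_1-1)/p$, so both of its members have mean cycle length $\mu$.

### 5.2 Long service times

Let $T$ be exponential with rate $\mu-1$, and let $B$ be Bernoulli with parameter $e^{-(1+\rho)v}$, with $V,T,B$ independent. The **second pair** consists of the laws of $V-T$ and $V+vB-T$.

**Proposition 8** *Let $s=1+b$ for the first pair and $s=\rho$ for the second, and index the members of the pair by $0$ and $1$. For some $L_0(\rho,b)$ and all large $v$, both laws belong to $\mathcal C(\rho,b,L_0)$, and*
$$|a_0-a_1|\ge ce^{-sv},\qquad \mathrm{KL}(G_0,G_1)+|\alpha_0-\alpha_1|^2\le Ce^{-(2s+1)v}.\tag{6}$$
*In addition:*

**(R)** *Both laws dominate $c$ times Lebesgue measure on $[-3,3]$, and $\chi_0,\chi_1\ge c$. The total variation distance between the two laws and $\sup|\chi_0-\chi_1|$ both tend to $0$ as $v\to\infty$.*

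## 6 Technical proofs

### 6.1 Proofs of Lemmas 1 and 3

For $j\ge1$, we have $\mathbb P(\tau>j)\le\mathbb P(S_j>0)\le\varphi(a/2)^j$, and similarly $\tilde{\mathbb P}(\sigma_0>j)\le\tilde{\mathbb E}e^{-aS_j/2}=\varphi(a/2)^j$. With (2), this gives the first three claims of Lemma 1. Next,
$$\int e^{(1+\rho)ax}F_+(dx)\le L\sum_{j\ge0}\mathbb E[e^{(1+\rho)aS_j};S_j\le0]\le L\sum_{j\geq 0}\varphi(a/2)^j\le L^2 .$$

By convexity, $\tilde{\mathbb E}\xi=\varphi'(a)\ge2/L^2$. Lorden's inequality [13] then gives
$$\sup_{u\ge0}\tilde{\mathbb E}(S_{\sigma_u}-u)\le\tilde{\mathbb E}\xi_+^2/\tilde{\mathbb E}\xi\le C_1 .$$
By Markov's inequality, the event $\{\tau=\infty,\ S_{\sigma_u}-u\le2LC_1\}$ has $\tilde{\mathbb P}$-probability at least $1/(2L)$. Since $\bar G(u)=\tilde{\mathbb E}[e^{-aS_{\sigma_u}};\sigma_u<\tau]$, (3) follows.

For Lemma 3, split the cycle at the time its maximum is first reached. The density of $\zeta$ at $u$ is $h(u)$ times the sum over $j\geq1$ of the densities of $S_j$ at $u$ on the event $\{0<S_1,\dots,S_{j-1}<u\}$. Given the past and $D_j$, the density of $S_j$ at $u$ is $\mu$ times the conditional probability of $\{S_{j-1}+D_j\le u<S_j\}$. The sum therefore equals $\mu(\bar G(u)-\pi(u))$. In the second case of the lemma, conditioning on the past alone gives $\mu\bar G(u)$. ∎

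### 6.2 Proof of Proposition 2

**Case (i).** For $u\in\mathbb R$, define
$$G^*(u)=\psi(u)-\mathbb E\psi(u-S_\tau),\qquad \Xi(u)=\bar G(u)\mathbb I\{u\ge0\}-G^*(u).$$
For $u\ge0$, the strong Markov property gives $\psi(u)=\bar G(u)+\mathbb E[\psi(u-S_\tau);\tau<\sigma_u]$. Hence $\Xi(u)=\mathbb E[\psi(u-S_\tau);\sigma_u<\tau]$ lies in $[0,e^{-2au}]$. Since $|\Xi|\le1$ everywhere and $r\le1$,
$$|\Xi(u)|\le e^{-(1+r)au}\qquad(u\in\mathbb R).\tag{7}$$

Put $\tilde F(dy)=e^{ay}F_+(dy)$, $\kappa(x)=\tilde F((x,\infty))$ for $x\ge0$, and $\Psi(u)=e^{au}\psi(u)\le1$ for $u\in\mathbb R$. Consider the absolutely continuous function
$$u\mapsto\int_0^\infty\kappa(x)\Psi(u-x)\,dx=\int\tilde F(dy)\int_{u-y}^u\Psi .$$
Its derivative $\Psi(u)-\int\Psi(u-y)\tilde F(dy)$ vanishes for $u>0$, by (1). On $[0,\infty)$ it therefore equals its value at $0$, which is $(1-\|F_+\|)/a=1/(a\alpha)$. In particular, $\int\kappa\ge1/(a\alpha)$.

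Applying this identity at $u$ and at $u-S_\tau$, we obtain for $u\ge0$
$$\int_0^\infty\kappa(x)e^{a(u-x)}G^*(u-x)\,dx=\frac{1-\mathbb Ee^{aS_\tau}}{a\alpha}=\frac{\tilde{\mathbb P}(\tau=\infty)}{a\alpha}=:c_*\ge L^{-3}.$$
By Lemma 1, the function $w_0=\kappa/c_*$ satisfies $0\le w_0\le L^3$, $\int w_0\ge1$ and $\int w_0(x)e^{\rho ax}dx\le C$. Moreover,
$$w_0*H(u)=1+\int_0^\infty w_0(x)e^{a(u-x)}\Xi(u-x)\,dx\qquad(u\ge0).\tag{8}$$
By (7), $w=w_0$ has the required properties.

**Case (ii).** We remove further terms of $\Xi$ by a finite difference. The argument is a uniform version of the root expansions for renewal measures and two-boundary problems in [19, 14].

An atom of $\Lambda$ at $0$ has mass at most $\varphi(a/2)\le 1-1/L$. Conditioning on $\xi\ne0$ preserves $a$, multiplies $\bar G$ on $[0,\infty)$ by a factor in $[1,L]$, and gives a law in $\mathcal C(\rho,b,L^2)$. We may thus assume that $\Lambda$ has a density.

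For $y\ge0$, let $A(y)$ be the defective law of the overshoot of the walk above $y$, and let $B(y)$ be the law of its undershoot below $-y$. Then $\|A(y)\|\le e^{-ay}$ and $\|B(y)\|=1$. Let $\theta$ be the unit shift, $\theta f(y)=f(y+1)$.

*Step 1: approximate recurrences.* We claim that there are real monic polynomials $P$ and $Q$ of degree at most $C$, with zeros in $\{0<|z|\le e^{-a}\}$ and $\{0<|z|\le1\}$ respectively, such that
$$\|P(\theta)A(y)\|\le Ce^{-(1+r)ay},\qquad\|Q(\theta)B(y)\|\le Ce^{-(r-1)ay}\qquad(y\ge0).\tag{9}$$

Let $(F,\beta_0,\beta_1)$ be either $(F_+,(1+r)a,(1+\rho)a)$ or $(F_-,(r-1)a,ba)$, and put $\gamma=(\beta_1-\beta_0)/4$. The transform $\hat F(z)=\int e^{zx}F(dx)$ is bounded by $C$ on $\operatorname{Re}z\le\beta_1$. For $F_+$ this is Lemma 1, and for $F_-$ it follows from $\mathbb Ee^{-baS_\tau}\le\alpha\varphi(-ba)$.

The part of $F$ coming from ladder epoch $j+1$ has mass at most $\varphi(a/2)^j$. It is also a mixture of translates of the law of $\pm\xi$, restricted to a half-line, so its density has total variation at most $C$. Therefore
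$$|\hat F(i\omega)|\le\sum_{j\ge0}\min\big(C/|\omega|,\varphi(a/2)^j\big)\le C|\omega|^{-1/2}.$$
Apply the two-constants theorem on each side of the imaginary axis, using the boundary segment $i[\omega-1,\omega+1]$. This yields
$$|\hat F(z)|\le C(1+|\operatorname{Im}z|)^{-c},\qquad-2\le\operatorname{Re}z\le\beta_0+3\gamma.\tag{10}$$

Let $z_1,\dots,z_d$ be the zeros of $1-\hat F$ in $\operatorname{Re}z\le\beta_0+2\gamma$, counted with multiplicity. Their imaginary parts are bounded, by (10). Their real parts are at least $a$ for $F_+$, and at least $0$ for $F_-$.

From any sequence of laws in the class, Montel's theorem extracts a subsequence along which $a$ converges and $\hat F$ converges locally uniformly. By (10), the limit is not identically $1$. Hurwitz's theorem then shows, uniformly over the class, that $d\le C$ and that $(1-\hat F(z))/\prod_j(z-z_j)$ is bounded away from $0$ on bounded parts of the strip $-1\le\operatorname{Re}z\le\beta_0+\gamma$.

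Let $\varpi$ be the signed measure on $\{0,\dots,d\}$ with transform $\hat\varpi(z)=\prod_j(1-e^{z-z_j})$. By the preceding paragraph and (10), $\hat\varpi/(1-\hat F)$ is analytic and bounded by $C$ on the whole strip.

Let $\mathcal U=\sum_{j\ge0}F^{*j}$. For a fixed, sufficiently large integer $j_0$, the transform $\hat\varpi\hat F^{j_0}/(1-\hat F)$ of $\varpi*F^{*j_0}*\mathcal U$ is at most $C(1+|\operatorname{Im}z|)^{-2}$ in modulus on the strip. Inverting on $\operatorname{Re}z=-1$ and shifting the contour shows that this measure has a density bounded by $Ce^{-(\beta_0+\gamma)x}$. Adding the terms with $j<j_0$, we get
$$\int e^{\beta_0x}\,|\varpi*\mathcal U|(dx)\le C .$$
Finally, $A$ (respectively $B$) is the convolution of $\mathcal U$ with the measure-valued function $y\mapsto F(y+\cdot)|_{(0,\infty)}$ on $[0,\infty)$, whose norm is at most $Ce^{-\beta_0y}$. Convolving with $\varpi$ and evaluating at $y+d$ gives (9), with the polynomial $\prod_j(z-e^{-z_j})$.

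*Step 2: the two-boundary expansion.* Let $E_u^+$ be the law of $S_{\sigma_u}-u$ on $\{\sigma_u<\tau\}$, and $E_u^-$ the law of $-S_\tau$ on $\{\tau<\sigma_u\}$. By the strong Markov property,
$$A(u)=E_u^++\int E_u^-(dx)A(u+x),\qquad F_-=E_u^-+\int E_u^+(dy)B(u+y).$$
Hence $E_u^+=K_u+E_u^+\Gamma_u$, where
$$K_u=A(u)-\int F_-(dx)A(u+x),\qquad\Gamma_u(y,\cdot)=\int B(u+y)(dx)\,A(u+x).$$
The kernel $\Gamma_u$ has norm at most $e^{-au}$. The total masses of $E_u^+$ and $K_u$ are $\bar G(u)$ and $G^*(u)$. Iterating $\lceil r\rceil$ times gives
$$\Xi(u)=\sum_{1\le j<\lceil r\rceil}K_u\Gamma_u^j1+O(e^{-(1+r)au}),\qquad u\ge0.\tag{11}$$

Consider the sequences that are products of $j+1$ scalar solutions of the recurrence $P(\theta)x=0$ and $j$ scalar solutions of $Q(\theta)x=0$, where $1\le j<\lceil r\rceil$. One real monic polynomial $R$, of degree $d_R\le C$, annihilates all of them. It suffices to take as its zeros the corresponding products of zeros of $P$ and $Q$, each with multiplicity $2\lceil r\rceil\max(\deg P,\deg Q)$. These zeros have modulus at most $e^{-2a}$, so $|R(e^{-a})|\ge c$.

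Let $i\mapsto A^\circ(y,i)$ be the solution of the recurrence $P$ that agrees with $A(y+i)$ for $0\le i<\deg P$. Define $B^\circ$ from $Q$ in the same way. For $0\le i\le d_R$, (9) gives
$$\|A(y+i)-A^\circ(y,i)\|\le Ce^{-(1+r)ay},\qquad\|B(y+i)-B^\circ(y,i)\|\le Ce^{-(r-1)ay}.$$
The quantity $K_{u+i}\Gamma_{u+i}^j1$ is multilinear in $j+1\ge2$ copies of $A$ and $j$ copies of $B$, all evaluated at points $y+i$ with $y\ge u$. Replacing them by $A^\circ$ and $B^\circ$ thus changes it by at most $Ce^{-(1+r)au}$. After this replacement, it is annihilated by $R$ as a sequence in $i$. By (11),
$$|R(\theta)\Xi(u)|\le Ce^{-(1+r)au}.\tag{12}$$
Since $|\Xi|\le1$, this also holds for $u<0$.

*Step 3: the filter.* Write $R(z)=\sum_iR_iz^i$, and put
$$w(x)=\frac1{R(e^{-a})}\sum_iR_ie^{-ai}\,w_0(x+i-d_R).$$
Then $\int w=\int w_0$, and $w$ inherits the two norm bounds of $w_0$. Identity (8) holds regardless of $r$. For $u\ge d_R$, it gives
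$$w*H(u)-1=\frac1{R(e^{-a})}\int_0^\infty w_0(x)e^{a(u-d_R-x)}\,(R(\theta)\Xi)(u-d_R-x)\,dx .$$
By (12) and $r<\rho$, this is $O(e^{-rau})$. For $u<d_R$, the bound follows from $H\le1$. ∎

### 6.3 Proof of Theorem 5

By Lemma 1 and Chebyshev's inequality, $n/(2L)\le l_n\le n$ with probability tending to $1$, uniformly over the class. On this event, $m$ takes one of at most $C$ deterministic values, all of order $n$. By a union bound, it suffices to treat deterministic $m\to\infty$.

*The true value has a bounded score.* By (3) and Chebyshev's inequality for binomial variables, $|aU-t|\le C_2$ with probability tending to $1$ uniformly. We work on this event. Then $|t/U-a|\le C/t$, so $a\in I$ for large $m$. Approximating the filter of Proposition 2 by step functions gives
$$J(a)\le C+Ce^{rt}\int_0^{(t+C_2)/a}e^{au}|\bar G_m(u)-\bar G(u)|\,du .$$
By (3), the integral has expectation at most $Ce^{t/2}m^{-1/2}=Ce^{-rt}$. Hence $J(a)$ and $J(\hat a_r)$ are $O_{\mathbb P}(1)$ uniformly.

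*Two values with bounded scores are close.* Suppose that both scores are less than a fixed $K\geq 1$. Let $g\le g'$ be the two values, and put $\Delta=g'-g\le2t^{-1/2}$. Choose step functions $w_1$ for $g$ and $w_2$ for $g'$ that make the expression defining $J$ less than $K$. Put $w_3(x)=e^{-\Delta x}w_2(x)$. Since $H_{g'}(u)=e^{\Delta u}H_g(u)$, we have on $[0,U]$
$$|w_1*H_g(u)-1|\le Ke^{-rgu},\qquad|w_3*H_g(u)-e^{-\Delta u}|\le Ke^{-rgu}.$$
Set $X(u)=\int_0^uw_3$ and $Y(u)=\int_0^uw_1(x)e^{-\Delta(u-x)}dx$. Computing $w_1*w_3*H_g$ in both orders yields
$$|X(u)-Y(u)|\le2K^2e^{-rgu},\qquad0\le u\le U.$$
Both $|X(U)-X(U-1)|$ and $|Y(U)-e^{-\Delta}Y(U-1)|$ are at most $Ke^{-rg(U-1)}$. Consequently,
$$(1-e^{-\Delta})\,|X(U)|\le CK^2e^{-rgU}.$$
For large $m$, $|X(U)|\ge1/K-CK\Delta-Ke^{-rgU}\ge1/(2K)$. Thus $\Delta\le CK^3e^{-rgU}$.

Since $g\ge1/(2L)$ and $U\asymp t$, this implies $\Delta U\le1$ for large $m$. Then $gU\ge t-C_2-1$, and so $\Delta\le CK^3e^{-rt}=CK^3m^{-r/(2r+1)}$. ∎

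### 6.4 Proof of Proposition 7

In this proof, a hat denotes the Laplace transform, $\hat N(z)=\int e^{-zy}N(dy)$. Summing the series (5) gives
$$1-\hat N^\sharp=\frac{(1+\varepsilon p)(1-\hat N)}{1+\varepsilon(1-\hat N)}.$$
At $z=0$, this shows that $N^\sharp$ has mass $1-p$, so $\Lambda^\sharp$ is a probability. Let $\Theta=p\sum_{j\ge0}N^{*j}$ be the law of the total descent between two successive positive steps, and define $\Theta^\sharp$ likewise. The same identity gives
$$\mu^\sharp\Theta^\sharp=\mu\Theta+(\mu^\sharp-\mu)\delta_0.\tag{13}$$

The equation $\varphi(a)=1$ is equivalent to $\mu\hat\Theta(a)=\mu-a$, and (13) preserves it. So $a$ is unchanged, and the mean cycle length becomes $\mu^\sharp/a$.

Under both laws, $\zeta>0$ exactly when the first step is positive, which has probability $p$. On that event, traverse the positive steps at unit speed, and contract each run of nonpositive steps to a single jump. The result is a Lévy process with unit drift and downward jumps of intensity $\mu\Theta$. The walk enters $(-\infty,0]$ during a run if and only if it is there when the run ends. Hence $\zeta$ is the supremum of this process before its first return to $(-\infty,0]$. By (13), the two processes differ only by jumps of size zero, so $G$ is unchanged.

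It remains to factorize $\Lambda^\sharp$. Let $\nu$ and $\nu^\sharp$ be the densities of $N$ and $N^\sharp$ on $(0,\infty)$. Since $\nu(y)=\mu e^{\mu y}\mathbb E[e^{-\mu T};T>y]$, its distributional derivative on $\mathbb R$ satisfies $\partial\nu\le\mu\nu+\mu p\delta_0$. By (5),
$$\nu^\sharp=\nu*\Big(\frac{1+\varepsilon p}{(1+\varepsilon)^2}\,\delta_0+\frac\varepsilon{1+\varepsilon}\,\nu^\sharp\Big).$$
It follows that $\partial\nu^\sharp\le\mu^\sharp\nu^\sharp$ on $(0,\infty)$. In other words, $e^{-\mu^\sharp y}\nu^\sharp(y)$ is nonincreasing.

Because $N^\sharp$ has an atom at $0$, some $z_1>\mu^\sharp$ satisfies $(z_1-\mu^\sharp)\hat N^\sharp(z_1)=p\mu^\sharp$. Take a service time that is $0$ with probability $\mu^\sharp/z_1$, and exponential with rate $\mu^\sharp$ otherwise. Its moment generating function is $\mu^\sharp(z_1-z)/(z_1(\mu^\sharp-z))$. Dividing $\varphi^\sharp(z)=p\mu^\sharp/(\mu^\sharp-z)+\hat N^\sharp(z)$ by it gives
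$$\frac{z_1}{\mu^\sharp}\Big[\hat N^\sharp(z)-(z_1-\mu^\sharp)\frac{\hat N^\sharp(z)-\hat N^\sharp(z_1)}{z_1-z}\Big].$$
This is the Laplace transform of the following measure on $[0,\infty)$:
$$\frac{z_1}{\mu^\sharp}\Big[N^\sharp(dx)-(z_1-\mu^\sharp)\Big(\int_x^\infty e^{-z_1(y-x)}\nu^\sharp(y)\,dy\Big)dx\Big].$$
The measure has mass $1$, and it is nonnegative by the monotonicity just proved. It is the required interarrival law. ∎

### 6.5 Proof of Proposition 8

Any law of the form $V+D$ has a density of total variation at most $2\mu$. If $\varphi(a)=1$, Jensen's inequality gives $\varphi(a/2)\le\sqrt{\mu(\mu-a)}/(\mu-a/2)$, which is at most $1-c$ for $a$ near $1$.

**First pair.** We begin with $\Lambda_0$ and $\Lambda_1$, before the transformation of Proposition 7. Strict concavity of $x^{1/\mu}$ gives $\mathbb Ee^{-Y_1}<e^{-1}$. Hence
$$1-\varphi_1(1)=\frac\mu{\mu-1}\,qe^{-v}\big(e^{-1}-\mathbb Ee^{-Y_1}\big)\asymp e^{-sv}.$$
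For large $v$ we have $\varphi_1(1/2)\le1-c$ and $\varphi_1(3)\le C$. By convexity, $c\le\varphi_1'\le C$ on $[1,2]$, so $a_1-1\asymp e^{-sv}$. It follows that $qe^{ba_i(v+2)}\le C$, and both laws satisfy the moment conditions for a suitable $L_0$.

The choice of $Y_1$ makes $\Lambda_0$ and $\Lambda_1$ coincide on $(-v,\infty)$. From any state in $[0,v]$, a step in $(-\infty,-v]$ ends the cycle. Therefore $\bar G_0=\bar G_1$ on $[0,v]$.

To compare $h_0(u)$ and $h_1(u)$, couple the two walks so that they agree before the first long step. Under either law, consider the event that the walk first exceeds its starting level at or after that step. Since $a_i\ge1$, (1) bounds its probability by
$$\sum_{j\ge0}q\,\mathbb E_i[e^{S_j};S_j\le0]\;\mathbb Ee^{V-v}\le Cqe^{-v}\sum_{j\geq0}\varphi_i(1/2)^j\le Ce^{-sv}.$$
Thus $\sup|h_0-h_1|\le Ce^{-sv}$. By Lemma 3 and (4), $\sup|\chi_0-\chi_1|\le Ce^{-sv}$ and $\chi_i\ge c$.

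Write the likelihood in terms of hazard rates, and use $x\log(x/y)-x+y\le(x-y)^2/y$ and $c\le\bar G_i(0)\le1-c$. This gives
$$\mathrm{KL}(G_0,G_1)\le C\big(\bar G_0(0)-\bar G_1(0)\big)^2+\int_0^\infty\bar G_0\,\frac{(\chi_0-\chi_1)^2}{\chi_1}.\tag{14}$$
Only $u>v$ contributes, so the right-hand side is at most $Ce^{-(2s+1)v}$.

Now replace $\Lambda_1$ by $\Lambda_1^\sharp$. This preserves $G_1$ and $a_1$, and it equalizes the mean cycle lengths. Since $p\ge c$, we have $\varepsilon\to0$, and $\|\Lambda_1^\sharp-\Lambda_1\|=O(\varepsilon)$. The density of $N^{*j}$ has total variation at most $C$, and its exponential moment of order $ba_1$ is at most $C^j$. By (5), $\Lambda_1^\sharp$ belongs to the class after enlarging $L_0$. The rest of (R) follows from the construction.

**Second pair.** Put $\eta=e^{-(1+\rho)v}$. Here $a_0=1$, and
$$\varphi_1(z)=\varphi_0(z)(1-\eta+\eta e^{zv})\le2\varphi_0(z)\qquad(z\le1+\rho).$$
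Thus $\varphi_1\to\varphi_0$ on $[0,1]$, $\varphi_1'(1)\le C$, and $\varphi_1(1)-1\ge e^{-\rho v}/2$. We deduce that $a_1\to1$, that $1-a_1\ge ce^{-\rho v}$, and that both laws belong to the class.

In Lemma 3 we have $\pi_0=0$. By (2),
$$\pi_1(u)\le\eta\,\alpha_1\psi_1(u-v)\le C\eta e^{-a_1(u-v)_+}.$$
With (3), this gives $\pi_1(u)/\bar G_1(u)\le C\eta e^{\min(u,v)}\le Ce^{-\rho v}$.

Since $\mathbb P_0(S_j>-u)\le e^{u/2}\varphi_0(1/2)^j$, the unperturbed walk started at $u$ leaves $(0,u]$ in mean time at most $C(1+u)$. Coupling the two walks gives $|h_0(u)-h_1(u)|\le C\eta(1+u)$. Taking $u=2(1+\rho)v$ and using (4), we find $|\alpha_0-\alpha_1|\le C\eta v$. Using (4) for all larger $u$, we also find $\sup|h_0-h_1|\le C\eta v$. Property (R) follows.

Finally, $|\bar G_0(0)-\bar G_1(0)|\le\eta$, so (14) gives
$$\mathrm{KL}(G_0,G_1)\le C\eta^2\int_0^\infty e^{-u}\big((1+u)^2+e^{2\min(u,v)}\big)du\le C\eta^2e^v=Ce^{-(2\rho+1)v}.$$
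This proves (6). ∎

### 6.6 Proof of Theorem 4

The list $\mathcal Z_n$ is not an i.i.d. sample, and its length depends on the $\tau_j$. The next lemma handles this by extracting a Bernoulli part from the cycle lengths, a device borrowed from local limit theory [15].

**Lemma 9** *There is $\delta>0$ with the following property. For each $n$, take two laws in $\mathcal C(\rho,b,L_0)$. Suppose that (R) holds as $n\to\infty$, and that*
$$\mathrm{KL}(G_0,G_1)+|\alpha_0-\alpha_1|^2\le\delta^2/n .$$
*Then, for large $n$, the two laws of $\mathcal Z_n$ differ by at most $1/2$ on every event.*

PROOF. Take $\delta\le1$. Let $P_0$ and $P_1$ be the two laws of $(\zeta,\tau)$. Define $P_2$ by drawing $\zeta$ from $G_0$, and then $\tau$ from its conditional law given $\zeta$ under $P_1$. The list $\mathcal Z_n$ is a function of the first $n$ pairs $(\zeta_j,\tau_j)$. By Pinsker's inequality, its laws under $P_1$ and $P_2$ differ by at most $\delta$. It remains to compare $P_0$ with $P_2$.

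By (R), $dG_0/dG_1(u)\le Ce^{o(1)u}$. This ratio is therefore bounded in $L^2(G_1)$, and Lemma 1 with Cauchy–Schwarz gives $\mathbb E_2\tau^4\le C$. Put $\alpha_2=\mathbb E_2\tau$. Since the squared Hellinger distance is at most the Kullback–Leibler divergence,
$$|\alpha_2-\alpha_1|\le(2\mathbb E_1\tau^2+2\mathbb E_2\tau^2)^{1/2}\,\mathrm{KL}(G_0,G_1)^{1/2}.$$
Thus $|\alpha_2-\alpha_0|\le C\delta/\sqrt n$. Coupling the increments over one cycle shows that $\|P_0-P_1\|\to0$, and hence $\|P_0-P_2\|\to0$.

Consider the cycles whose first step lies in $[1,2]$ and whose last step lies in $[-3,-2]$, with either no intermediate step or one in $(-1,0)$. By (R), they show that for some $c_0\in(0,1/4)$, both $P_0$ and $P_2$ dominate $c_0\,\mathrm{Leb}|_{[1,2]}\otimes(\delta_2+\delta_3)$.

We can therefore construct i.i.d. triples $(\zeta_j,\tau_j^0,\tau_j^2)$ with $(\zeta_j,\tau_j^i)\sim P_i$, where superscripts index the law:

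- With probability $2c_0$, the cycle is *common*. Then $\zeta_j$ is uniform on $[1,2]$, and both lengths equal $2$ plus the same independent fair coin.
- Otherwise we use the two residual laws. They have the same $\zeta$-marginal, and we couple the lengths maximally given $\zeta_j$.

Then $\mathbb P(\tau_j^0\ne\tau_j^2)\to0$. By the fourth moment bounds, $\mathbb E(\tau_j^0-\tau_j^2)^2\to0$.

Let $\mathcal F_l$ contain all the information in the first $l$ cycles except the coins, and let $N_l$ be the number of common cycles among them. Given $\mathcal F_l$, their total duration under law $i$ is $R_l^i+\mathrm{Bin}(N_l,1/2)$, where $R_l^i$ is $\mathcal F_l$-measurable. If $b_N$ denotes the $\mathrm{Bin}(N,1/2)$ mass function, then
$$p_l^i:=\mathbb P(l_n^i=l\mid\mathcal F_l)=\sum_{d\ge0}P_i(\tau>d)\,b_{N_l}(n-d-R_l^i).$$
The submaxima $\zeta_1,\dots,\zeta_l$ are shared and $\mathcal F_l$-measurable. Hence the two laws of $\mathcal Z_n$ differ by at most $\sum_l\mathbb E|p_l^0-p_l^2|$.

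For a large fixed $K$, Chebyshev's inequality bounds the contribution of the indices with $|l-n/\alpha_0|>K\sqrt n$ by $C/K^2$. For the other indices, we use
$$b_N\le C(N+1)^{-1/2},\qquad|b_N(x+1)-b_N(x)|\le C(N+1)^{-1},\qquad\mathbb E(N_l+1)^{-2}\le Cl^{-2}.$$
These give
$$\mathbb E|p_l^0-p_l^2|\le\frac C{\sqrt n}\,\mathbb E|\tau_1^0-\tau_1^2|+\frac Cn\Big(\mathbb E(R_l^0-R_l^2)^2\Big)^{1/2}\le\frac{C(\delta+o(1))}{\sqrt n}.$$
The last step holds because $R_l^0-R_l^2=\sum_{j\le l}(\tau_j^0-\tau_j^2)$ has mean $O(\delta\sqrt n)$ and variance $o(n)$.

The total distance is therefore at most $\delta+C/K^2+CK\delta+o(1)$. Choose $K$ large, and then $\delta$ small. ∎

To prove the theorem, take the pair of Proposition 8 for which $s=r_*$. Choose $v$ so that the bound $Ce^{-(2s+1)v}$ in (6) equals $\delta^2/n$. Then $|a_0-a_1|\ge cn^{-r_*/(2r_*+1)}$, and Lemma 9 applies. By the two-point argument ([20], Chapter 2), every estimator errs by at least $|a_0-a_1|/2$ with probability at least $1/4$ under one of the two laws. ∎

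### 6.7 Proof of Theorem 6

**Lower bound.** The path is a function of $\xi_1,\dots,\xi_n$. For the second pair with $ne^{-(1+\rho)v}=1/2$, the laws of this vector differ by at most $1/2$ on every event, while $|a_0-a_1|\ge cn^{-\rho/(1+\rho)}$. For the bound $n^{-1/2}$, use two M/M/1 queues with service rate $\mu$ and arrival rates $\mu-1$ and $\mu-1+c/\sqrt n$. For these, $a$ is the difference between the service and arrival rates.

**Upper bound.** We use the first $m$ cycles, with $m$ as in §4.2. As in §6.3, we may treat $m$ as deterministic. Put $t=(\log m)/(1+r)$. We estimate each term of
$$\varphi(z)=\mathbb Ee^{z\xi_+}-1+\int_0^\infty ze^{-zu}\,\bar\Lambda(-u)\,du .$$

The first value $X_j$ of the $j$-th cycle is distributed as $\xi_+$. For $u>0$, consider the cycles with submaximum above $u$, and in each of them the first time $i$ at which $W_i>u$. At that time, $W_{i+1}-W_i>-u$ if and only if $\xi_{i+1}>-u$. Let $\hat p(u)$ be the proportion of these cycles in which this event occurs, with $\hat p(u)=0$ if there are none. By the strong Markov property, given the number of such cycles, $\hat p(u)$ is a binomial proportion with mean $\bar\Lambda(-u)$. By (3),
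$$\mathbb E|\hat p(u)-\bar\Lambda(-u)|\le C\min(1,e^{au/2}m^{-1/2}).\tag{15}$$
Set
$$\hat\varphi(z)=\frac1m\sum_{j\le m}\min(e^{zX_j},e^t)-1+\int_0^\infty ze^{-zu}\hat p(u)\,du .$$
Let $\check a$ be the smallest $z\ge1/(2L)$ with $\hat\varphi(z)\ge1$, or $L$ if there is none.

Let $0<z\le\bar z:=a(1+1/t)$, and put $\omega=(1+r)a/z$, which exceeds $1$ for large $m$. The truncation bias is
$$\mathbb E(e^{z\xi}-e^t)_+\le e^{t(1-\omega)}\varphi((1+r)a)\le Ce^{-rt}.$$

The functions $x\mapsto\min(e^{zx},e^t)$ on $[0,\infty)$ increase with $z$, so they form a VC-subgraph class. For such a class, the expected supremum of the empirical deviations is at most $Cm^{-1/2}$ times the $L^2$ norm of an envelope ([21], Theorems 2.6.7 and 2.14.1). The envelope $e\min(e^{ax},e^t)$ has second moment at most $Ce^{(1-r)t}$. The expected supremum is thus at most $Ce^{-rt}$.

Combining these bounds with (15), we obtain, uniformly over the class,
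$$\sup_{[3a/4,\,\bar z]}|\hat\varphi-\varphi|=O_{\mathbb P}(e^{-rt}),\qquad\sup_{[1/(2L),\,\bar z]}|\hat\varphi-\varphi|\to0\ \text{ in probability}.$$
By convexity and $\varphi(a/2)\le1-1/L$, we have $\varphi(z)\le1-c(a-z)$ on $[1/(2L),a]$, and $\varphi(z)\ge1+c(z-a)$ for $z\ge a$. Since $e^{-rt}=o(\bar z-a)$, it follows that $\check a-a=O_{\mathbb P}(e^{-rt})=O_{\mathbb P}(m^{-r/(r+1)})$ uniformly. ∎

## References

[1] S. Asmussen. Extreme value theory for queues via cycle maxima. *Extremes*, 1:137–168, 1998.

[2] S. Asmussen. *Applied Probability and Queues*. Second edition, Springer, 2003.

[3] P. Bertail, S. Clémençon, and J. Tressou. Extreme values statistics for Markov chains via the (pseudo-) regenerative method. *Extremes*, 12:327–360, 2009. Section and remark numbers refer to the version of May 9, 2008.

[4] P. Bertail, S. Clémençon, and J. Tressou. Regenerative block-bootstrap confidence intervals for tail and extremal indexes. *Electron. J. Statist.*, 7:1224–1248, 2013.

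[5] A. Carpentier and A.K.H. Kim. Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica*, 25, 2015. arXiv:1309.2585.

[6] M. Csörgő and J. Steinebach. On the estimation of the adjustment coefficient in risk theory via intermediate order statistics. *Insurance Math. Econom.*, 10:37–50, 1991.

[7] H. Drees. Minimax risk bounds in extreme value theory. *Ann. Statist.*, 29:266–294, 2001.

[8] K.R. Duffy and S.P. Meyn. Estimating Loynes' exponent. *Queueing Systems*, 68, 2011. arXiv:0910.5431.

[9] J. Grandell. Empirical bounds for ruin probabilities. *Stoch. Proc. Appl.*, 8:243–255, 1979.

[10] P. Hall and A.H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.*, 12:1079–1084, 1984.

[11] D.L. Iglehart. Extreme values in the GI/G/1 queue. *Ann. Math. Statist.*, 43:627–635, 1972.

[12] P. Jögi, D. Sornette, and M. Blank. Fine structure and complex exponents in power law distributions from random maps. *Phys. Rev. E*, 57, 1998. arXiv:cond-mat/9708220.

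[13] G. Lorden. On excess over the boundary. *Ann. Math. Statist.*, 41:520–527, 1970.

[14] V.I. Lotov. Asymptotic analysis of distributions in problems with two boundaries, I. *Theory Probab. Appl.*, 24, 1979.

[15] D.R. McDonald. On local limit theorem for integer-valued random variables. *Theory Probab. Appl.*, 24, 1979.

[16] S.M. Pitts, R. Grübel, and P. Embrechts. Confidence bounds for the adjustment coefficient. *Adv. Appl. Probab.*, 28:802–827, 1996.

[17] H. Rootzén. Maxima and exceedances of stationary Markov chains. *Adv. Appl. Probab.*, 20:371–390, 1988.

[18] J. Schultze and J. Steinebach. On least squares estimates of an exponential tail coefficient. *Statist. Decisions*, 14:353–372, 1996.

[19] C. Stone. On moment generating functions and renewal theory. *Ann. Math. Statist.*, 36:1298–1301, 1965.

[20] A.B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

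[21] A.W. van der Vaart and J.A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[22] A. Zeevi and P.W. Glynn. Estimating tail decay for stationary sequences via extreme values. *Adv. Appl. Probab.*, 36:198–226, 2004.
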